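\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lap}{Lap}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\title[A short proof for online private synthetic data]{A Short Proof for Online Differentially Private Synthetic Data Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

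\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of He, Vershynin and Zhu on releasing differentially private synthetic data at every step of an infinite stream in $[0,1]^d$. The algorithm applies the Laplace mechanism to a fixed family of counts and then clips the results. One calculation covers all dimensions. The expected $1$-Wasserstein error at time $t$ is $O(t^{-1/d})$ for $d\ge2$ and $O(\log^{3.5}(t)\,t^{-1})$ for $d=1$, which saves a factor of $\log t$ in both cases. In particular, the offline rate is attainable online when $d\geq 2$, contrary to a conjecture of those authors.
\end{abstract}

\maketitle

\section{Introduction}

Differential privacy (DP) limits how much the output of an algorithm can reveal about any one record \cite{DMNS}. A private synthetic dataset is an especially useful output, since it can be analyzed any number of times at no further cost in privacy. When records keep arriving, the synthetic dataset has to be refreshed, and a single privacy budget must pay for infinitely many releases. He, Vershynin and Zhu \cite{HVZ24} showed that this can be done while approximating all Lipschitz statistics. This note gives a simpler proof of their theorem.

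\subsection{Continual release model}
The study of private release from a stream began with Dwork, Naor, Pitassi and Rothblum \cite{DNPR} and Chan, Shi and Song \cite{CSS}. Their Binary Mechanism estimates the running sums of a Boolean stream by adding up noisy sums over dyadic time intervals. The Hybrid Mechanism of \cite{CSS} extends it to an infinite horizon. For sparse streams, \cite{DNRR} reduces the error by first computing a private, data-dependent partition of time. General conversions of offline algorithms into online ones appear in \cite{CKLT,QY}.

\subsection{Differentially private synthetic data}
For a fixed set of $n$ points in $[0,1]^d$ and a small constant privacy parameter, Boedihardjo, Strohmer and Vershynin \cite{BSV} proved a lower bound of order $n^{-1/d}$ on the Wasserstein error of synthetic data, and matched it up to logarithms. The Private Measure Mechanism of \cite{HVZ23} attains $O((\e n)^{-1/d})$ for $d\ge2$ by perturbing the counts in a hierarchical partition. Recent offline work treats smooth queries \cite{DHZ} and data of low intrinsic dimension \cite{He,ZAYA}. Synthetic data for streams is also studied in \cite{KSV} and, under memory constraints, in \cite{HCTX}.

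\subsection{Main results}
The cube carries the $\ell_\infty$ metric, and $\mu_{\cX}$ denotes the empirical measure of a dataset $\cX$. The symbol $\lesssim$ hides an absolute constant, independent of $d$, $\e$, $t$ and the data.

\begin{theorem}[Online DP synthetic data]\label{thm:main}
Let $\e>0$ and $d\ge1$. Algorithm~\ref{alg:main} is $\e$-differentially private over an infinite time horizon. Given any stream $x_1,x_2,\ldots\in[0,1]^d$, it releases at each time $t$ a dataset $\cY_t$ of $t$ points in $[0,1]^d$, computed from $\cX_t=(x_1,\dots,x_t)$. For all $t\ge e/\e$,
\begin{equation}\label{eq:main}
\E W_1(\mu_{\cX_t},\mu_{\cY_t})\lesssim
\begin{cases}
(\e t)^{-1/d}, & d\ge2,\\
\log^{3.5}(\e t)\,(\e t)^{-1}, & d=1.
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
Theorem~1.1 of \cite{HVZ24} is the same statement for $t\ge C_\e$, with the bounds $\log(t)(\e t)^{-1/d}$ for $d\ge2$ and $\log^3(\e t)\log^{1.5}(t)(\e t)^{-1}$ for $d=1$. It follows from \eqref{eq:main} with $C_\e=\max\{e/\e,e,\e\}$, because then $\log t\ge1$ and $\log(\e t)\le2\log t$.
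\end{remark}

The release at time $t$ takes $O(dt+\e t)$ operations (Section~\ref{sec:time}), compared with $O(dt+\e t\log t)$ in \cite{HVZ24}. For $d\ge2$, the dependence on $t$ in \eqref{eq:main} matches the offline lower bound of \cite{BSV}. It also disproves the conjecture in \cite[Section~1]{HVZ24} that the rate $\log(t)\,t^{-1/d}$ is tight.

The proof rests on one observation. A private histogram with $2^j$ cells has total noise of order at least $2^j/\e$, so we can afford to leave $O(2^j/\e)$ records out of it. At this resolution we therefore \emph{do not count over time intervals shorter than $2^j/\e$}. The finest histogram at time $t$ has about $\e t$ cells. It needs only one dyadic interval length instead of $\log_2 t$ of them, the next coarser histogram needs two, and so on. For $d\ge2$ the finest histograms dominate the error, and no logarithm appears.

\subsection*{Comparison to previous results}
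The proof in \cite{HVZ24}, the only earlier one we know, runs an inhomogeneous sparse counter in each cell of a partition. That counter calls the sparse counter of \cite{DNRR}, which in turn calls the Binary Mechanism. The data-dependent errors are combined by Jensen's inequality and converted into a Wasserstein bound by \cite[Theorem~4.2]{HVZ23}. The case $d=1$ needs different parameters and its own argument. Here there are no sparse counters or private thresholds, the noise does not depend on $d$, and no counting or offline accuracy theorem is invoked.

Several ingredients are borrowed. Our time blocks are the nodes of the trees in the Hybrid Mechanism \cite{CSS}, and summing noisy block counts is the idea of \cite{DNPR,CSS}. From \cite{HVZ24} we take a partition whose depth grows like $\log_2(\e t)$, a privacy budget that favors the finest levels, and the idea that cells of depth $j$ may ignore the \emph{first} $2^j/\e$ records. What makes sparse counting unnecessary is that they may ignore the \emph{latest} $O(2^j/\e)$ records as well. Finally, our clipping rule is a variant of the top-down consistency step in \cite{HVZ23}, and Lemma~\ref{lem:split} is the analogue of Theorem~4.2 there. We prove it by changing one count by one unit at a time, in place of the flux lemmas of that paper.

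\subsection*{Organization of the paper}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:alg} presents the algorithm and two elementary lemmas. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:time} bounds the running time.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential privacy}
Write $[t]=\{1,\dots,t\}$. An online algorithm $\cM$ maps a stream $\cX=(x_1,x_2,\dots)$ to a random sequence $(\cY_1,\cY_2,\dots)$, where $\cY_t$ is computed from $\cX_t$ and the internal randomness of $\cM$. Datasets may contain repeated points. As in \cite{HVZ24}, $\cY_t$ need not contain $\cY_{t-1}$.

\begin{definition}
The algorithm $\cM$ is \emph{$\e$-differentially private} if
\[
\mathbb P\{\cM(\cX)\in S\}\le e^{\e}\,\mathbb P\{\cM(\cX')\in S\}
\]
whenever the streams $\cX,\cX'$ differ in a single entry and $S$ is a measurable set of infinite output sequences.
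\end{definition}

\subsection{Wasserstein distance}
For probability measures on $[0,1]^d$, the metric $W_1(\mu,\nu)$ is the infimum of $\E\|X-Y\|_\infty$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. In particular, moving the points of a $t$-point dataset through a total distance $D$ moves its empirical measure by at most $D/t$ in $W_1$.

\subsection{Integer Laplacian distribution}
For $\sigma>0$, the distribution $\Lap_\Z(\sigma)$ gives $z\in\Z$ a probability proportional to $e^{-|z|/\sigma}$. Shifting it by one changes each probability by a factor of at most $e^{1/\sigma}$. It has mean zero and variance $1/\bigl(2\sinh^2\frac1{2\sigma}\bigr)\le2\sigma^2$.

\section{Online synthetic data}\label{sec:alg}

\subsection{Binary partitions of space and time}
Let $\Omega_\emptyset=[0,1]^d$. For each binary word $\theta$ of length $|\theta|=j$, bisect the cell $\Omega_\theta$ in coordinate $1+(j\bmod d)$ into two disjoint cells $\Omega_{\theta0}$ and $\Omega_{\theta1}$. The $2^j$ cells of depth $j$ partition the cube, and
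\begin{equation}\label{eq:diam}
\diam(\Omega_\theta)=2^{-\lfloor j/d\rfloor}\le2\cdot2^{-j/d}.
\end{equation}
For a set of times $I$, put $n_\theta(I)=|\{i\in I: x_i\in\Omega_\theta\}|$. At time $t$ we use the partition down to depth
\[
r_t=\min\{r\in\Z_{\ge0}:2^r>\e t\}.
\]

A \emph{block} is a set of times of the form
\[
I=\{a2^k,\dots,(a+1)2^k-1\},\qquad\text{with integers } a\ge1,\ k\ge0.
\]
Any two blocks are nested or disjoint. Since $a\ge1$, we always have $|I|\le\min I$. We call a block \emph{$j$-long} if $|I|\ge2^j/\e$. Let $\cP_t$ be the family of blocks that are maximal under inclusion among those contained in $[t]$. Singletons are blocks, so $\cP_t$ is a partition of $[t]$.

\subsection{Main algorithm}
The noise scales are
\begin{equation}\label{eq:sigma}
\sigma_{j,r}=\frac6\e\min\{(r-j)^3,\,r^2\},\qquad 0\le j<r.
\end{equation}
Note that $\sigma_{j,r}$ is nondecreasing in $r$, and $r_t$ is nondecreasing in $t$.

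To turn counts into points, fix $t$ and $r$, and let $q=(q_\theta)_{|\theta|<r}$ be arbitrary integers, which we call \emph{quotas}. Start with $t$ points at the root. Each cell gives points to its first child until the quota is met or the points run out, and gives the rest to its second child:
\begin{equation}\label{eq:split}
m_\emptyset=t,\qquad
m_{\theta0}=\min\{m_\theta,\max\{q_\theta,0\}\},\qquad
m_{\theta1}=m_\theta-m_{\theta0}.
\end{equation}
Let $\cY(q)$ consist of $m_\theta$ copies of the center of $\Omega_\theta$ for each $\theta$ of length $r$. It has exactly $t$ points.

\begin{algorithm}[ht]
\caption{Online synthetic data from long blocks}\label{alg:main}
\begin{algorithmic}
\State {\bf Input:} A privacy budget $\e>0$ and a stream $x_1,x_2,\ldots\in[0,1]^d$.
\For{$t=1,2,\dots$}
\State Set $r\gets r_t$.
\State {\bf (Perturbation)} For each $j<r$, each $\theta\in\{0,1\}^j$ and each $j$-long block $I$ with $\max I=t$, draw an independent $\lambda_{\theta,I}\sim\Lap_\Z(\sigma_{j,r})$ and store
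\[N_{\theta,I}=n_{\theta0}(I)+\lambda_{\theta,I}.\]
\State {\bf (Quotas)} For each $j<r$ and each $\theta\in\{0,1\}^j$, set
\[q_\theta\gets\sum_{I\in\cP_t:\ I\text{ is $j$-long}}N_{\theta,I}.\]
\State {\bf (Output)} Release $\cY_t=\cY(q)$.
\EndFor
\end{algorithmic}
\end{algorithm}

If a $j$-long block $I$ ends at time $s$, then $2^j\le\e|I|\le\e s$, so $j<r_s$. Hence every $N_{\theta,I}$ used in the Quotas step has already been stored.

\subsection{Counting the blocks}
Part (a) of the next lemma is used for privacy and part (b) for accuracy.

\begin{lemma}\label{lem:blocks}
Let $t\ge1$, $j\ge0$ and $h=\max\{r_t-j,0\}$.
\begin{enumerate}
\item[(a)] At most $h$ of the $j$-long blocks contain $t$.
\item[(b)] At most $2h$ blocks of $\cP_t$ are $j$-long. The remaining blocks of $\cP_t$ have total length at most $4\cdot2^j/\e$.
\end{enumerate}
\end{lemma}

\begin{proof}
A block that contains $t$ or belongs to $\cP_t$ has length at most $t<2^{r_t}/\e$. If it is $j$-long, its length is therefore a power of two in $[2^j/\e,\,2^{r_t}/\e)$, and there are at most $h$ such powers. Distinct blocks of the same length are disjoint, which gives (a).

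The blocks of length $2^k$ contained in $[t]$ are those with $1\le a\le A$, for some $A\geq 0$. If $1<a<A$, the block merges with one of its two neighbors into a larger block contained in $[t]$. So $\cP_t$ has at most two blocks of each length. Both claims in (b) follow, since the powers of two below $2^j/\e$ sum to at most $2\cdot2^j/\e$.
\end{proof}

\subsection{From counts to points}
The next lemma says that each unit of error in a quota $q_\theta$ costs at most one move within $\Omega_\theta$.

\begin{lemma}\label{lem:split}
For all $t\ge1$, $r\ge0$ and all integer quotas $q=(q_\theta)_{|\theta|<r}$,
\[
W_1(\mu_{\cX_t},\mu_{\cY(q)})\le 2^{-r/d}+\frac2t\sum_{|\theta|<r}2^{-|\theta|/d}\,\bigl|q_\theta-n_{\theta0}([t])\bigr|.
\]
\end{lemma}

\begin{proof}
For the exact quotas $q^*_\theta=n_{\theta0}([t])$, induction on the depth in \eqref{eq:split} gives $m_\theta=n_\theta([t])$. Thus $\cY(q^*)$ is obtained by moving each $x_i$ to the center of its cell of depth $r$. By \eqref{eq:diam}, $W_1(\mu_{\cX_t},\mu_{\cY(q^*)})\le2^{-r/d}$.

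Now take any quotas. By \eqref{eq:split}, if a cell receives one extra point, then one of its children receives one extra point and the other is unaffected. Iterating, the output gains one point in that cell, and nothing else changes. Read in reverse, if a cell receives one point fewer, the output loses one point in that cell.

Suppose that a single quota $q_\theta$ increases by one. Then $m_\theta$ is unaffected. Either nothing changes, or $m_{\theta0}$ increases by one and $m_{\theta1}$ decreases by one. By the previous paragraph, at most one output point moves, and it stays in $\Omega_\theta$. The empirical measure therefore moves by at most $\diam(\Omega_\theta)/t$ in $W_1$. By symmetry, the same is true when $q_\theta$ decreases by one. Pass from $q^*$ to $q$ by making $|q_\theta-q^*_\theta|$ unit steps at each $\theta$, and apply the triangle inequality and \eqref{eq:diam}.
\end{proof}

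\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Privacy}

\begin{proposition}
Algorithm~\ref{alg:main} is $\e$-differentially private.
\end{proposition}

\begin{proof}
The entire output sequence is a fixed function of the family $N=(N_{\theta,I})$, so it suffices to prove that $N$ is private. Its coordinates are independent. Neither its index set nor its noise scales depend on the data.

Let two streams differ only at time $i$, and put $r=r_i$. A count $n_{\theta0}(I)$ can change only if $i\in I$. By Lemma~\ref{lem:blocks}(a), at most $r-j$ of the $j$-long blocks contain $i$ when $j<r$, and none do when $j\ge r$. For each such block, at most two of the counts with $|\theta|=j$ change, each by one. Their noise was drawn at time $\max I\ge i$, so its scale is at least $\sigma_{j,r}$.

The two laws of $N$ are thus product measures that differ in finitely many factors. With $h=r-j$, the logarithm of their likelihood ratio is everywhere at most
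\[
\sum_{j=0}^{r-1}\frac{2(r-j)}{\sigma_{j,r}}
=\frac\e3\sum_{h=1}^r\frac{h}{\min\{h^3,r^2\}}
\le\frac\e3\sum_{h=1}^r\Bigl(\frac1{h^2}+\frac h{r^2}\Bigr)
\le\frac\e3(2+1)=\e.\qedhere
\]
\end{proof}

\subsection{Accuracy}

\begin{proof}[Proof of \eqref{eq:main}]
Fix $t\ge e/\e$ and put $r=r_t$, so that $\e t<2^r\le2\e t$. Let $j<r$ and $h=r-j$. Since $\cP_t$ partitions $[t]$, for $|\theta|=j$ we have
\[
q_\theta-n_{\theta0}([t])
=\sum_{\substack{I\in\cP_t\\ I\text{ is $j$-long}}}\lambda_{\theta,I}
\;-\sum_{\substack{I\in\cP_t\\ I\text{ is not $j$-long}}}n_{\theta0}(I).
\]
We apply Lemma~\ref{lem:blocks}(b) to both sums. The first has at most $2h$ independent centered terms. Each was drawn by time $t$, and so has variance at most $2\sigma_{j,r}^2$. Hence the expected absolute value of the first sum is at most $2\sqrt h\,\sigma_{j,r}$. The second sum, added over all $\theta$ of length $j$, is at most $4\cdot2^j/\e$, because each record is counted at most once. Therefore
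\[
\sum_{|\theta|=j}\E\bigl|q_\theta-n_{\theta0}([t])\bigr|
\le2^j\Bigl(2\sqrt h\,\sigma_{j,r}+\frac4\e\Bigr)
\le\frac{16\cdot2^j}{\e}\sqrt h\,\min\{h^3,r^2\}.
\]
Substitute this into Lemma~\ref{lem:split}, write $j=r-h$, and use $\e t<2^r\le2\e t$:
\begin{align*}
\E W_1(\mu_{\cX_t},\mu_{\cY_t})
&\le2^{-r/d}+\frac{32}{\e t}\sum_{h=1}^{r}2^{(r-h)(1-1/d)}\sqrt h\,\min\{h^3,r^2\}\\
&\le(\e t)^{-1/d}\Bigl(1+64\sum_{h=1}^r2^{-h(1-1/d)}\sqrt h\,\min\{h^3,r^2\}\Bigr).
\end{align*}
If $d\ge2$, the last sum is at most $\sum_{h\ge1}2^{-h/2}h^{3.5}$, an absolute constant. If $d=1$, it is at most $r^{3.5}$, and $r\le1+\log_2(\e t)\le3\log(\e t)$. This proves \eqref{eq:main} and completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Time complexity}\label{sec:time}

We charge unit cost for an arithmetic operation or a noise sample. Let $r=r_t$. At time $t$ we maintain a running count for each pair $(\theta,I)$ in which $I$ is $|\theta|$-long and contains $t$. We also read $N_{\theta,I}$ for each pair in which $I$ is $|\theta|$-long and belongs to $\cP_t$. By Lemma~\ref{lem:blocks}, the number of these pairs is at most
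\[
3\sum_{j=0}^{r-1}2^j(r-j)\le6\cdot2^r=O(1+\e t).
\]
Listing the relevant blocks and locating $x_t$ in the partition take $O(1+\log t+r)$ operations. The counts in \eqref{eq:split} and the cell centers are found in one depth-first traversal, which has $O(2^r)$ steps and changes one coordinate per step. Writing the $t$ output points takes $O(dt)$ operations. The total cost at time $t$ is $O(dt+\e t)$.

\end{document}
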